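\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\pv}{\mathrm{p.v.}\!}

\title{\textbf{One Belief Is Minimax at Every Level\\ in Online Conformal Prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online conformal prediction when users may ask for any confidence level $\alpha$ and the returned sets must be nested. For adversarial scores in $[0,R]$, Zhang, Lu and Yang (2024) showed that a single Bayesian belief has quantile regret $O(R\sqrt T)$ at all levels. At high confidence, their algorithm can be worse than the minimax regret by a factor of order $T^{1/4}$. We show that a single belief can match, level by level, the best algorithm designed for that level alone.
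\begin{itemize}
\item If the horizon is unknown, a deterministic average of order statistics has regret at most $R\big(\frac\gamma2\sqrt{\alpha(1-\alpha)T}+\frac12\big)$ for all $T$ and $\alpha$, where $\gamma\approx1.3069$. At no level can $\gamma$ be lowered, even by a randomized algorithm that is told the level.
\item If the horizon is known, another such average attains the exact minimax regret at every level. With a prior added, it attains every comparator-dependent regret bound that any algorithm can attain at a given level.
\end{itemize}
On iid scores, the first algorithm has a dataset-conditional coverage guarantee and is asymptotically equivalent to the empirical quantile. Its weights come from the Hilbert transform of a Beta posterior. This choice gives an exact martingale potential at each level, and log-concavity of the posterior makes the sets nested.
\end{abstract}

\section{Introduction}

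A deployed prediction model usually serves users with different tolerances for error. One is content with a set of labels that is right half of the time, while another needs $99.9\%$. \emph{Conformal prediction} (CP) \cite{vovk} builds such sets by thresholding a score supplied by the model. We work in the online protocol of Zhang, Lu and Yang \cite{zly}, whose $t$-th round is as follows.
\begin{enumerate}
\item The algorithm receives a covariate and a score function with values in $[0,R]$.
\item Users ask for confidence levels $\alpha\in[0,1]$ of their choice.
\item For each $\alpha$, the algorithm picks a threshold $r_t(\alpha)$ and returns all labels with score at most $r_t(\alpha)$.
\item The score $r^*_t\in[0,R]$ of the true label is revealed.
\end{enumerate}
Nothing is assumed about how the scores are generated. The sets are nested when $r_t(\alpha)$ is nondecreasing in $\alpha$. We then call the algorithm \emph{monotone}, and regard $r_t(\cdot)$ as the quantile function of its \emph{belief}. Each user evaluates the thresholds by the quantile loss $l_\alpha(r,r^*)=(r-r^*)_+-\alpha(r-r^*)$, through the regret
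\[
\reg_T(\alpha,u)=\sum_{t=1}^T\big[l_\alpha(r_t(\alpha),r^*_t)-l_\alpha(u,r^*_t)\big],\qquad \reg_T(\alpha)=\max_{u\in[0,R]}\reg_T(\alpha,u).
\]
The maximum is attained at the empirical $\alpha$-quantile of $r^*_{1:T}$.

\subsection{Background}

Predicting the empirical quantile of the past is monotone, but can have linear regret. Running gradient descent separately at each level has low regret, but is not monotone. The algorithm of \cite{zly} avoids both defects. It outputs the quantiles of
\begin{equation}\label{eq:mixture}
P_t=\lambda_tP_0+(1-\lambda_t)\bar P(r^*_{1:t-1}),\qquad \lambda_t=1/\sqrt t,
\end{equation}
where $P_0$ is a prior and $\bar P$ is the empirical distribution. With a uniform prior, its main guarantee is $\reg_T(\alpha)=O(R\sqrt T)$ for all $T$ and $\alpha$ \cite[Theorem~2]{zly}.

This is the right order at the median. However, CP is mostly used with $\alpha$ near $1$, where a user could do much better with a dedicated algorithm (Section~\ref{sec:need}). Some loss from sharing might seem unavoidable. An exactly optimal strategy leaves little freedom at its own level, and nothing forces the optimal strategies of different levels to be ordered. So we ask:
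\begin{center}
\emph{How much regret must a user give up to share one belief with all the other users?}
\end{center}

\subsection{Our Result}

The answer is nothing at all when the horizon is known, and nothing in the leading term when it is not. Write $\sigma=\sqrt{\alpha(1-\alpha)}$, and let $\gamma\approx1.3069$ be the positive solution of $\gamma\int_0^\gamma e^{s^2/2}ds=e^{\gamma^2/2}$.
\begin{itemize}
\item Algorithm~\ref{alg:main} is monotone and deterministic, has no tuning parameter, and depends on the past only through the sorted scores. For every $T$, $\alpha$ and score sequence, it guarantees
\[
\reg_T(\alpha)\le R\Big(\frac\gamma2\,\sigma\sqrt T+\frac12\Big)
\]
(Theorems~\ref{thm:structure} and \ref{thm:regret}). The constant $\gamma/2$ is optimal at each $\alpha\in(0,1)$ separately (Theorem~\ref{thm:lower}).
\item On iid scores, the same algorithm has coverage and excess risk guarantees of the kind proved in \cite{zly}. It also differs from the empirical quantile by only $o_P(t^{-1/2})$ (Theorems~\ref{thm:coverage} and \ref{thm:efficient}).
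\item Given $T$, Algorithm~\ref{alg:fixed} is monotone and has worst-case regret exactly
\[
\tfrac R2\,\E\big|\Bin(T,\alpha)-\alpha T\big|
\]
at every $\alpha$. This is the value of the game in which $\alpha$ is announced in advance. Its version with a prior has an unimprovable bound for every prior, and these bounds exhaust what is achievable (Theorems~\ref{thm:fixed} and \ref{thm:complete}).
\end{itemize}

Two observations drive these results. First, quantile prediction reduces to one bit prediction problem for each $z\in[0,R]$, with bits $\one[r^*_t\le z]$ that do not depend on $\alpha$. It therefore suffices to find optimal strategies for bits that are monotone in $\alpha$. Second, when the horizon is unknown, mixing Bernoulli likelihood ratios against the improper prior $d\theta/(\theta-\alpha)^2$ gives such a strategy. This mixture is an exact martingale however skewed the bits are, so no discretization error accumulates over time.

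\subsection{Related Work}

\paragraph{Online CP at many levels} Adversarial online CP began with \cite{gibbs}, and the closest work to ours is \cite{zly}. Later methods obtain nested sets together with long-run coverage frequency \cite{ding,ochoa,liu}. The regret guarantees of \cite{ding,liu} concern the loss aggregated over levels. Kim et al.\ \cite{kim} give ordered randomized forecasts at $N$ levels that compete with $B$ forecasters on a grid of size $m$. Their regret is $O(\sqrt{T\log(mNB)})$, and it holds for a large class of proper losses. These works address goals that we do not, and they do not identify the minimax regret of an individual level. Like \cite{zly}, we make no claim about coverage frequency on adversarial data.

\paragraph{Sharp regret for bits} Cover \cite{cover} characterized the achievable guarantees in bit prediction with a known horizon; see \cite{stein} for a recent treatment in online linear optimization. Section~\ref{sec:fixed} uses his backward induction with a biased coin. The new points there are that the resulting strategies are exactly ordered in $\alpha$, and that the priors of \cite{zly} generate all the tradeoffs.

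For an unknown horizon, Harvey, Liaw, Perkins and Randhawa \cite{harvey} proved that the optimal regret with two experts is $\frac\gamma2\sqrt T$. The constant comes from Brownian stopping problems \cite{breiman,davis}. Their theorem settles the single level $\alpha=1/2$, with no additive term. We borrow their Gaussian potential as a benchmark, their idea of truncating a potential, and their square-root stopping rule. Their analysis is for symmetric increments, whereas we need a bound that is uniform in the skewness and a strategy that is monotone in $\alpha$. Building martingales by mixing likelihood ratios is classical \cite{rs}.

\paragraph{U-calibration and posterior averaging} U-calibration \cite{kleinberg} asks for one forecast with low regret under many losses. Posterior sampling is a strong method for it \cite{dewasurendra}, and is minimax for each proper loss on $K$ outcomes up to a factor $O(K\log T)$ \cite{frongillo}. For bits with asymmetric costs, Lewi, Kaplan and Mansour \cite{lewi} showed that Thompson sampling has regret of order $\sigma\sqrt T$. Through Lemma~\ref{lem:bits} below, their result would already give nested sets with regret of this order, using a relative of the Harrell--Davis quantile estimator \cite{hd}. It gives neither the optimal constant nor the exact value. Lemma~\ref{lem:bits} itself is a form of the known mixture representation of the quantile loss \cite{ehm}, which is also used in \cite{kim}.

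\subsection{Notation}

We always set $r_t(0)=0$ and $r_t(1)=R$, which incur zero loss, so from now on $\alpha\in(0,1)$. Let $q_\alpha(\cdot)$ denote the $\alpha$-quantile, and let
\[
N_n(z)=\#\{i\le n:r^*_i\le z\},\qquad b_{n,k}(\alpha)=\tbinom nk\alpha^k(1-\alpha)^{n-k},\qquad \clip(y)=\min\{1,y_+\}.
\]
Define
\[
I(a)=\int_0^ae^{s^2/2}ds,\qquad g(a)=aI(a)-e^{a^2/2},\qquad \kappa=\frac1{2\sqrt{2\pi}\,I(\gamma)}.
\]
The function $g$ is even, $g'=I$, $g(0)=-1$, and $\gamma$ is its positive root. Our estimates use only the numerical facts $\gamma<1.31$ and $\kappa=0.1109\ldots>0.11$.

\section{The Need for Level-Dependent Regret}\label{sec:need}

Let $\M_T(\alpha)$ be the smallest worst-case value of $\E\,\reg_T(\alpha)$ over all randomized algorithms that know $T$ and $\alpha$. This is the most that a user at level $\alpha$ could ask for. Section~\ref{sec:fixed} shows that
\begin{equation}\label{eq:value}
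\M_T(\alpha)=\frac R2\,\E|X|=R\sigma^2T\,b_{T-1,\lfloor\alpha T\rfloor}(\alpha),\qquad X=\Bin(T,\alpha)-\alpha T.
\end{equation}
For fixed $\alpha$, this is asymptotic to $R\sigma\sqrt{T/(2\pi)}$. In general, $\E X^4\le3\sigma^4T^2+\sigma^2T$ and H\"older's inequality give
\begin{equation}\label{eq:order}
\frac{\sigma^2T}{\sqrt{1+3\sigma^2T}}\le\E|X|\le\sigma\sqrt T.
\end{equation}
No refinement of the analysis can bring the belief in Eq.\eqref{eq:mixture} close to this benchmark.

\begin{proposition}\label{prop:gap}
Let $\alpha=1-1/(4\sqrt T)$, so that $\M_T(\alpha)\le RT^{1/4}/4$. Let $P_0$ have a positive density. If every score equals $q_{1/2}(P_0)$, then the quantiles of Eq.\eqref{eq:mixture} have
\[
\reg_T(\alpha)\ge\tfrac14\big(q_{3/4}(P_0)-q_{1/2}(P_0)\big)\sqrt T.
\]
For the uniform prior, this is $R\sqrt T/16$.
\end{proposition}

The reason is that a prior of weight $1/\sqrt t$ overrides the data at all levels within about $1/\sqrt t$ of an endpoint. We will obtain stability by averaging over nearby ranks instead, with a window that narrows as $\alpha$ approaches $0$ or $1$.

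\section{Algorithm and Analysis}

Suppose that $k$ of the first $n$ scores are at most $z$. Under a uniform prior on the probability of this event, the posterior density is $\rho_{n,k}(\theta)=(n+1)b_{n,k}(\theta)$, which we extend by zero outside $[0,1]$. We compare the posterior above and below $\alpha$ through its normalized Hilbert transform,
\begin{equation}\label{eq:J}
J_{n,k}(\alpha)=\int_0^\infty\frac{\rho_{n,k}(\alpha+s)-\rho_{n,k}(\alpha-s)}{\rho_{n,k}(\alpha)}\,\frac{ds}s .
\end{equation}
A large positive value is evidence that $z$ lies above the $\alpha$-quantile.

\begin{algorithm}[ht]
\caption{Online CP with posterior rank weights.\label{alg:main}}
\begin{algorithmic}[1]
\FOR{$t=1,2,\ldots$}
\STATE Let $n=t-1$. For each queried $\alpha$, output
\[
r_t(\alpha)=\int_0^Rw_{n,N_n(z)}(\alpha)\,dz,\qquad\text{where}\quad w_{n,k}(\alpha)=\clip\Big(\frac12-\kappa J_{n,k}(\alpha)\Big).
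\]
\STATE Observe $r^*_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

No numerical integration is needed. Lemma~\ref{lem:recursion} in the appendix gives
\begin{equation}\label{eq:compute}
J_{n,0}(\alpha)=\log\frac{1-\alpha}\alpha-\sum_{i=1}^n\frac1{i(1-\alpha)^i},\qquad J_{n,k+1}(\alpha)-J_{n,k}(\alpha)=\frac1{\sigma^2\rho_{n-1,k}(\alpha)}.
\end{equation}
Let $r^*_{(1)}\le\dots\le r^*_{(n)}$ be the sorted scores. With the conventions $r^*_{(0)}=0$, $r^*_{(n+1)}=R$, $w_{n,-1}=1$ and $w_{n,n+1}=0$, summation by parts yields
\begin{equation}\label{eq:Lstat}
r_{n+1}(\alpha)=\sum_{j=0}^{n+1}\big(w_{n,j-1}(\alpha)-w_{n,j}(\alpha)\big)\,r^*_{(j)}.
\end{equation}
A query therefore costs $O(t)$ arithmetic operations. We analyze this algorithm on adversarial data, then on iid data, and finally turn to a known horizon. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Analysis: Adversarial Setting}

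Our first theorem says that the sets are nested, and that Eq.\eqref{eq:Lstat} is a convex combination of order statistics with ranks near $n\alpha$.

\begin{theorem}\label{thm:structure}
The weight $w_{n,k}(\alpha)$ is nondecreasing in $\alpha$ and nonincreasing in $k$. In particular, Algorithm~\ref{alg:main} is monotone. Moreover, with $d_n=2\sigma\sqrt n+4$, the weight equals $1$ if $k\le n\alpha-d_n$ and equals $0$ if $k\ge n\alpha+d_n$.
\end{theorem}

The regret of a threshold defined by such an integral can be bounded one $z$ at a time.

\begin{lemma}\label{lem:bits}
Suppose $r_t(\alpha)=\int_0^Rp_t(z)dz$ with $p_t(z)\in[0,1]$, and let $x_t(z)=\one[r^*_t\le z]$. For all $u\in[0,R]$,
\[
\reg_T(\alpha,u)\le\int_0^R\sum_{t=1}^T\big(p_t(z)-\one[z<u]\big)\big(x_t(z)-\alpha\big)\,dz.
\]
\end{lemma}

Bounding the inner sum gives our main result.

\begin{theorem}\label{thm:regret}
For every $T\ge1$, every $r^*_{1:T}\in[0,R]^T$ and every $\alpha$, Algorithm~\ref{alg:main} satisfies
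\begin{equation}\label{eq:main}
\reg_T(\alpha)\le R\Big(\frac\gamma2\sqrt{\alpha(1-\alpha)T}+\frac12\Big).
\end{equation}
In addition:
\begin{itemize}
\item $\reg_T(\alpha)\le C\M_T(\alpha)$ for an absolute constant $C$, however small $\sigma^2T$ is.
\item If the scores lie in an interval of length $R_0$, unknown to the algorithm, then $\reg_T(\alpha)\le\frac\gamma2R_0\sigma\sqrt T+3R$.
\end{itemize}
\end{theorem}

For example, at $\alpha=0.99$ the regret is at most $R(0.066\sqrt T+0.5)$. In the setting of Proposition~\ref{prop:gap}, it is $O(RT^{1/4})$ rather than $\Omega(R\sqrt T)$. The last item shows that overestimating the range of the scores costs only an additive constant.

The coefficient $\gamma/2\approx0.65$ exceeds the coefficient $1/\sqrt{2\pi}\approx0.40$ of $\M_T(\alpha)$. The next theorem shows that this gap is entirely due to the unknown horizon.

\begin{theorem}\label{thm:lower}
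Fix $\alpha\in(0,1)$, $0\le\gamma'<\gamma$ and $C\ge0$. Consider any algorithm that is not given the horizon; it may know $\alpha$ and may be randomized. There are $T$ and $r^*_{1:T}\in\{0,R\}^T$ such that
\[
\E\,\reg_T(\alpha)>R\Big(\frac{\gamma'}2\sqrt{\alpha(1-\alpha)T}+C\Big).
\]
\end{theorem}

\subsection{Analysis: IID Setting}

Now let the scores be iid with distribution function $F$ on $[0,R]$. The algorithm is unchanged. Its narrow window leads directly to a coverage bound.

\begin{theorem}\label{thm:coverage}
Fix $n=t-1\ge1$ and $\delta\in(0,1)$, and let
\[
\Delta_\alpha=\sqrt{\frac{\log(2/\delta)}{2n}}+2\sqrt{\frac{\alpha(1-\alpha)}n}+\frac4n.
\]
With probability at least $1-\delta$ over $r^*_{1:n}$, Algorithm~\ref{alg:main} satisfies, for all $\alpha$,
\[
\E_{r^*\sim F}\,l_\alpha(r_t(\alpha),r^*)\le\min_{u\in[0,R]}\E_{r^*\sim F}\,l_\alpha(u,r^*)+R\Delta_\alpha,
\]
and, if $F$ is continuous, $|F(r_t(\alpha))-\alpha|\le\Delta_\alpha$.
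\end{theorem}

Here $F(r_t(\alpha))$ is the coverage probability given the past data. The corresponding bound in \cite[Theorem~3]{zly} pays $1/(\sqrt t-1)$ for regularization at every level, whereas we pay $2\sigma/\sqrt n+4/n$, and $2\sigma\le1$. For regular distributions, even this cost disappears to first order, because the rank weights are asymptotically symmetric.

\begin{theorem}\label{thm:efficient}
Fix $\alpha$. Suppose $F$ is continuous and has a positive derivative at $q_\alpha(F)$. Then Algorithm~\ref{alg:main} satisfies $r_{n+1}(\alpha)=q_\alpha(r^*_{1:n})+o_P(n^{-1/2})$. Consequently, $\sqrt n\,\big(F(r_{n+1}(\alpha))-\alpha\big)$ converges in distribution to $\mathcal N(0,\sigma^2)$.
\end{theorem}

\subsection{Extension: Known Horizon and Priors}\label{sec:fixed}

When $T$ is known, the problem can be solved exactly, including the effect of a prior. Let $P_0$ be any distribution on $[0,R]$, possibly with atoms, and let $F_0$ be its distribution function. As in \cite{zly}, define $\psi_\alpha(r)=\E_{r^*\sim P_0}\,l_\alpha(r,r^*)$. Algorithm~\ref{alg:fixed} treats the prior as $h$ extra observations, and imputes the future count below $z$ as if $z$ were the true $\alpha$-quantile.

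\begin{algorithm}[ht]
\caption{Online CP with a known horizon.\label{alg:fixed}}
\begin{algorithmic}[1]
\REQUIRE Horizon $T$, prior $P_0$, prior weight $h\ge0$.
\FOR{$t=1,\ldots,T$}
\STATE For each queried $\alpha$, output $r_t(\alpha)=\int_0^Rp_t(z)\,dz$, where
\[
p_t(z)=\sum_{j=0}^{T-t}b_{T-t,j}(\alpha)\,\clip\big(\alpha(T+h)-hF_0(z)-N_{t-1}(z)-j\big).
\]
\STATE Observe $r^*_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Raising $\alpha$ increases both the target count $\alpha(T+h)$ and the imputed count, so monotonicity is not automatic. It turns out that the first effect always prevails. Recall that $X=\Bin(T,\alpha)-\alpha T$.

\begin{theorem}\label{thm:fixed}
For every $T$, $P_0$ and $h$, Algorithm~\ref{alg:fixed} is monotone. For all $\alpha$, all $u\in[0,R]$ and all score sequences,
\begin{equation}\label{eq:profile}
\reg_T(\alpha,u)\le h\psi_\alpha(u)-\E\min_{r\in[0,R]}\big[h\psi_\alpha(r)+rX\big].
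\end{equation}
In particular:
\begin{itemize}
\item If $h=0$, then $\reg_T(\alpha)\le\frac R2\E|X|$ for all $\alpha$.
\item If $h=\sqrt T$ and $P_0$ has density at least $\mu>0$, then $\reg_T(\alpha,u)\le\big(\psi_\alpha(u)-\min\psi_\alpha+\frac{\sigma^2}{2\mu}\big)\sqrt T$.
\end{itemize}
\end{theorem}

\paragraph{Every achievable guarantee comes from a prior} Call $B:[0,R]\to\mathbb R$ \emph{achievable} at $(T,\alpha)$ if some randomized algorithm that knows $T$ and $\alpha$ ensures $\E\,\reg_T(\alpha,u)\le B(u)$ for all $u$ and all score sequences.

\begin{theorem}\label{thm:complete}
For any $T$, $\alpha$ and $B$, the following are equivalent.
\begin{enumerate}
\item[(i)] $B$ is achievable at $(T,\alpha)$.
\item[(ii)] $\E\sup_{u\in[0,R]}[-uX-B(u)]\le0$.
\item[(iii)] For some $P_0$ and $h$, the right side of Eq.\eqref{eq:profile} is at most $B(u)$ for all $u$.
\end{enumerate}
Moreover, Eq.\eqref{eq:value} holds, so Algorithm~\ref{alg:fixed} with $h=0$ is exactly minimax at all levels at once.
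\end{theorem}

The right side of Eq.\eqref{eq:profile} satisfies (ii) with equality. Thus, whatever the prior and the level, no algorithm can improve that bound by any positive constant.

\section{Conclusion}

Serving all confidence levels with nested sets has no cost in minimax quantile regret. This holds exactly for a known horizon, and in the leading constant for an unknown one. We have not determined whether some monotone algorithm satisfies Eq.\eqref{eq:main} without the additive $R/2$. It would also be useful to know whether the sharp constants at different levels remain compatible for discounted or group-conditional regret.

\appendix
\section{Omitted Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The bound on $\M_T(\alpha)$ follows from Eq.\eqref{eq:value} and Eq.\eqref{eq:order}. For $t\le T$ and $z<q_{3/4}(P_0)$, we have $P_t([0,z])<1-\lambda_t/4\le\alpha$. Hence $r_t(\alpha)\ge q_{3/4}(P_0)$, and each round costs at least $(1-\alpha)(q_{3/4}(P_0)-q_{1/2}(P_0))$. The comparator $q_{1/2}(P_0)$ has zero loss.
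\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bits}]
Let $r=\int_0^Rp$ with $0\le p\le1$, and let $r^*\in[0,R]$. Since $\int_0^{r^*}p\le r^*$, we have $(r-r^*)_+\le\int_{r^*}^Rp$. Therefore
\[
l_\alpha(r,r^*)\le\alpha r^*+\int_0^Rp(z)\big(\one[r^*\le z]-\alpha\big)dz,
\]
with equality if $p(z)=\one[z<u]$. Subtract the two cases and sum over $t$.
\end{proof}

\subsection{The Potential}

Fix $\alpha$ and suppress it in the notation. Consider the likelihood ratio
\[
L_{n,k}(\theta)=\frac{\rho_{n,k}(\theta)}{\rho_{n,k}(\alpha)}=\Big(\frac\theta\alpha\Big)^k\Big(\frac{1-\theta}{1-\alpha}\Big)^{n-k},\qquad\theta\in[0,1].
\]
Eq.\eqref{eq:J} says that $J_{n,k}=\pv\int_0^1\frac{L_{n,k}(\theta)}{\theta-\alpha}d\theta$, where p.v.\ is the Cauchy principal value. Define
\[
K_{n,k}=-1+\sigma^2\;\pv\int_0^1\frac{L_{n,k}(\theta)-1}{(\theta-\alpha)^2}\,d\theta.
\]
Since $L_{n,k}(\alpha)=1$, the integrand has at most a simple pole, so $K_{n,k}$ is well defined.

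\begin{lemma}\label{lem:recursion}
For $0\le k\le n$ and $x\in\{0,1\}$,
\begin{equation}\label{eq:recursion}
J_{n+1,k+x}=J_{n,k}+\frac{x-\alpha}{\sigma^2\rho_{n,k}(\alpha)},\qquad K_{n+1,k+x}=K_{n,k}+(x-\alpha)J_{n,k}.
\end{equation}
Furthermore, Eq.\eqref{eq:compute} holds, and
\begin{equation}\label{eq:closed}
K_{n,k}=(k-n\alpha)J_{n,k}-1/b_{n,k}(\alpha).
\end{equation}
\end{lemma}

\begin{proof}
Checking both values of $x$ gives $L_{n+1,k+x}(\theta)=L_{n,k}(\theta)\big(1+(x-\alpha)(\theta-\alpha)/\sigma^2\big)$. Together with $\int_0^1L_{n,k}=1/\rho_{n,k}(\alpha)$, this proves Eq.\eqref{eq:recursion}. Eq.\eqref{eq:compute} follows, since $J_{0,0}=\log\frac{1-\alpha}\alpha$.

Eq.\eqref{eq:closed} holds at $n=0$. For the induction step, put $b=b_{n,k}(\alpha)$, $b'=b_{n+1,k+x}(\alpha)$ and $S'=k+x-(n+1)\alpha$. The ratio $b/b'$ equals $\frac{k+1}{\alpha(n+1)}$ if $x=1$, and $\frac{n+1-k}{(1-\alpha)(n+1)}$ if $x=0$. In both cases,
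\[
\frac1{b'}-\frac1b=\frac{S'(x-\alpha)}{\sigma^2(n+1)b}=S'(J_{n+1,k+x}-J_{n,k}).
\]
Hence $S'J_{n+1,k+x}-1/b'=S'J_{n,k}-1/b=K_{n,k}+(x-\alpha)J_{n,k}=K_{n+1,k+x}$.
\end{proof}

The next lemma is the main estimate. It compares $K$ with its Gaussian counterpart, with an error that is bounded uniformly in $n$, $k$ and $\alpha$.

\begin{lemma}\label{lem:key}
For all $0\le k\le n$, we have $2\kappa K_{n,k}\ge|k-n\alpha|-\gamma\sigma\sqrt n-1.22$.
\end{lemma}

\begin{proof}
Write $S=k-n\alpha$, $V=n\sigma^2$ and $W=V+\frac12$.

\paragraph{Step 1} We first symmetrize the integral. Put $G(\eta)=1-\alpha+\alpha e^\eta$ and substitute $\theta=\alpha e^\eta/G(\eta)$ for $\eta\in\mathbb R$. Then
\[
L_{n,k}=e^{k\eta}G(\eta)^{-n},\qquad\theta-\alpha=\frac{\sigma^2(e^\eta-1)}{G(\eta)},\qquad\frac{\sigma^2\,d\theta}{(\theta-\alpha)^2}=\frac{d\eta}{\zeta^2},\qquad\text{where }\zeta=2\sinh\frac\eta2 .
\]
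A smooth change of variables preserves the principal value at a simple pole. Since $G(\eta)G(-\eta)=1+\sigma^2\zeta^2$, the values of $L_{n,k}$ at $\eta$ and $-\eta$ add up to $2(1+\sigma^2\zeta^2)^{-n/2}\cosh A$, where
\[
A=S\eta-n\chi(\eta),\qquad\chi(\eta)=\frac12\log\frac{G(\eta)}{G(-\eta)}-\alpha\eta.
\]
We have $d\eta/d\zeta=(1+\zeta^2/4)^{-1/2}$ and
\[
2\int_0^\infty\frac{1-(1+\zeta^2/4)^{-1/2}}{\zeta^2}\,d\zeta=2\bigg[\frac{\sqrt{1+\zeta^2/4}-1}\zeta\bigg]_0^\infty=1.
\]
This identity absorbs the constant $-1$ in the definition of $K_{n,k}$. Using $1+y\le e^y$, we get
\begin{equation}\label{eq:sym}
K_{n,k}=2\int_0^\infty\bigg[\frac{\cosh A}{(1+\sigma^2\zeta^2)^{n/2}(1+\zeta^2/4)^{1/2}}-1\bigg]\frac{d\zeta}{\zeta^2}\ge2\int_0^\infty\Big[e^{-W\zeta^2/2}\cosh A-1\Big]\frac{d\zeta}{\zeta^2}.
\end{equation}

\paragraph{Step 2} Next we control the skewness. We have $\chi(0)=0$ and
\[
\chi'(\eta)=\frac{\sigma^2}2\bigg[\frac{e^\eta-1}{G(\eta)}+\frac{e^{-\eta}-1}{G(-\eta)}\bigg]=\frac{\sigma^2(1-2\alpha)\zeta^2}{2(1+\sigma^2\zeta^2)}.
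\]
Since $1-\zeta^2/8\le d\eta/d\zeta\le1$, for $\zeta\ge0$ we obtain $|\chi|\le\sigma^2\zeta^3/6$ and $\eta\ge\zeta-\zeta^3/24$. Thus
\[
|A|\ge|S|\zeta-\Big(\frac{|S|}{24}+\frac V6\Big)\zeta^3.
\]
Fix $a>0$ and put $s=\sqrt W\zeta$. By convexity,
\begin{equation}\label{eq:tangent}
\cosh A\ge\cosh(as)+\sinh(as)\Big[|S|\zeta-\Big(\frac{|S|}{24}+\frac V6\Big)\zeta^3-as\Big].
\end{equation}
Differentiating and integrating $2\int_0^\infty e^{-s^2/2}\cosh(as)\,ds=\sqrt{2\pi}\,e^{a^2/2}$ in $a$ gives
\begin{gather}
2\int_0^\infty se^{-s^2/2}\sinh(as)\,ds=\sqrt{2\pi}\,ae^{a^2/2},\qquad2\int_0^\infty e^{-s^2/2}\sinh(as)\frac{ds}s=\sqrt{2\pi}\,I(a),\label{eq:gauss}\\
2\int_0^\infty\big[e^{-s^2/2}\cosh(as)-1\big]\frac{ds}{s^2}=\sqrt{2\pi}\,g(a).\nonumber
\end{gather}
In the last identity, the value at $a=0$ is found by integration by parts. Insert Eq.\eqref{eq:tangent} into Eq.\eqref{eq:sym} and use $g(a)-aI(a)=-e^{a^2/2}$. The result is
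\begin{equation}\label{eq:linear}
\frac{K_{n,k}}{\sqrt{2\pi}}\ge|S|\bigg[I(a)-\frac{ae^{a^2/2}}{24W}\bigg]-e^{a^2/2}\bigg[\sqrt W+\frac{aV}{6W}\bigg].
\end{equation}

\paragraph{Step 3} It remains to choose $a$. Let $\xi=W/(W-\frac3{32})\in(1,\frac{16}{13}]$, and define $a>\gamma$ by $e^{a^2/2}=\xi e^{\gamma^2/2}$. Then $a^2\le1.31^2+\frac6{13}<\frac94$, so
\[
I(a)-I(\gamma)\ge\frac{e^{a^2/2}-e^{\gamma^2/2}}a=\frac{3e^{a^2/2}}{32Wa}\ge\frac{ae^{a^2/2}}{24W}.
\]
Divide Eq.\eqref{eq:linear} by $I(\gamma)=e^{\gamma^2/2}/\gamma$ to get
\[
2\kappa K_{n,k}\ge|S|-\gamma\Big[\xi\sqrt W+\frac{\xi V}{4W}\Big].
\]
Here $\xi^2W=W+\frac3{32}(\xi+\xi^2)\le V+0.76$, and $\xi V/W=V/(V+\frac{13}{32})$. So the bracket exceeds $\sqrt V$ by at most
\[
\big(\sqrt{V+0.76}-\sqrt V\big)+\frac V{4(V+13/32)}.
\]
The first term decreases in $V$ and the second increases. Their sum is at most $\sqrt{0.76}+0.05<0.93$ if $V\le0.1$, and at most $\sqrt{0.86}-\sqrt{0.1}+0.25<0.93$ if $V\ge0.1$. Finally, $0.93\gamma<1.22$.
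\end{proof}

\subsection{Adversarial Setting}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
For $s>0$, the ratio
\[
\frac{\rho_{n,k}(\alpha+s)}{\rho_{n,k}(\alpha)}=\Big(1+\frac s\alpha\Big)^k\Big(1-\frac s{1-\alpha}\Big)^{n-k}\one[s\le1-\alpha]
\]
is nonincreasing in $\alpha$. Likewise, $\rho_{n,k}(\alpha-s)/\rho_{n,k}(\alpha)$ is nondecreasing. So $J_{n,k}$ is nonincreasing in $\alpha$ by Eq.\eqref{eq:J}, and it is increasing in $k$ by Eq.\eqref{eq:compute}. This proves both monotonicity claims.

For the last claim, write $s=\sigma\sqrt n$, $S=k-n\alpha$ and $b=b_{n,k}(\alpha)$. By monotonicity in $k$, we may assume $2s+4\le|S|<2s+5$. It suffices to prove $1/b\ge6(s+1)$. Indeed, Eq.\eqref{eq:closed} and Lemma~\ref{lem:key} then give
\[
2\kappa SJ_{n,k}\ge|S|-\gamma s-1.22+1.32(s+1)\ge|S|,
\]
so $\kappa J_{n,k}\ge\frac12$ if $S>0$, and $\kappa J_{n,k}\le-\frac12$ if $S<0$.

We have $b=b_{n,k}(k/n)\,e^{-Q}$, where $Q=n\,\mathrm{KL}(k/n\,\|\,\alpha)$. The function $v(m)=m(1-m/n)$ is $1$-Lipschitz on $[0,n]$, and $v(n\alpha)=s^2$. Taylor's formula and Jensen's inequality give
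\[
Q=S^2\int_0^1\frac{(1-y)\,dy}{v(n\alpha+yS)}\ge S^2\int_0^1\frac{(1-y)\,dy}{s^2+y|S|}\ge\frac{S^2}{2(s^2+|S|/3)}\ge\frac{2(s+2)^2}{s^2+2s/3+4/3}.
\]
If $s\le4$, the right side is at least $3.6$, so $1/b\ge e^{3.6}>30\ge6(s+1)$. If $s\ge4$, it is at least $2$, and $v(k)\ge s^2-2s-5\ge(s+1)^2/9$. Lemma~\ref{lem:stirling} then yields $1/b\ge\sqrt{2\pi}\,e^2(s+1)/3>6(s+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
We first prove a bound for bits and then integrate it.

\paragraph{Step 1} We build a potential whose differences are the weights. Let
\[
H_n(k)=\kappa K_{n,k}-\tfrac12(k-n\alpha),\qquad D_{n,k}=\tfrac12-\kappa J_{n,k},\qquad\Phi_n(k)=\min_{0\le j\le n}\big[H_n(j)+(j-k)_+\big].
\]
By Eq.\eqref{eq:recursion}, $H_{n+1}(k+x)=H_n(k)-(x-\alpha)D_{n,k}$. Hence
\[
H_n(k)=\alpha H_{n+1}(k+1)+(1-\alpha)H_{n+1}(k),\qquad H_{n+1}(k)-H_{n+1}(k+1)=D_{n,k}.
\]
If $j$ attains $\Phi_n(k)$, use $j+x$ as a candidate in $\Phi_{n+1}(k+x)$. This shows that
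\begin{equation}\label{eq:super}
\alpha\Phi_{n+1}(k+1)+(1-\alpha)\Phi_{n+1}(k)\le\Phi_n(k).
\end{equation}
Since $D_{n,i}$ decreases in $i$, for $0\le k\le n+1$ we have
\[
\Phi_{n+1}(k)=H_{n+1}(k)-\sum_{i=k}^n(D_{n,i}-1)_+-\sum_{i=0}^{k-1}(-D_{n,i})_+.
\]
Indeed, the first sum is the gain from the best $j\ge k$, the second is the gain from the best $j\le k$, and at most one of them is nonzero. Therefore
\[
\Phi_{n+1}(k)-\Phi_{n+1}(k+1)=D_{n,k}-(D_{n,k}-1)_++(-D_{n,k})_+=w_{n,k}.
\]
Combining this with Eq.\eqref{eq:super}, for $x\in\{0,1\}$,
\begin{equation}\label{eq:step}
w_{n,k}\,(x-\alpha)\le\Phi_n(k)-\Phi_{n+1}(k+x).
\end{equation}

\paragraph{Step 2} Lemma~\ref{lem:key} gives $H_T(j)\ge(\alpha T-j)_+-\frac\gamma2\sigma\sqrt T-0.61$. Since $(\alpha T-j)_++(j-k)_+\ge(\alpha T-k)_+$, the same bound holds with $\Phi_T$ in place of $H_T$. Also $\Phi_0(0)=-\kappa<-0.11$.

Take any bits $x_{1:T}$, with partial sums $k_t$, and any $c\in\{0,1\}$. Sum Eq.\eqref{eq:step} and use $-c(k_T-\alpha T)\le(\alpha T-k_T)_+$ to obtain
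\begin{equation}\label{eq:bitregret}
\sum_{t=1}^T(w_{t-1,k_{t-1}}-c)(x_t-\alpha)\le\frac\gamma2\sigma\sqrt T+\frac12.
\end{equation}
Lemma~\ref{lem:bits} now proves Eq.\eqref{eq:main}.

\paragraph{Step 3} We compare with $\M_T(\alpha)$ using Eq.\eqref{eq:value}, which is proved independently below, and Eq.\eqref{eq:order}. If $\sigma^2T\ge10^{-4}$, Eq.\eqref{eq:main} is already at most an absolute constant times $\M_T(\alpha)$.

Otherwise, suppose first that $\alpha\le\frac12$, so that $\alpha T\le2\sigma^2T<2\cdot10^{-4}$. For $i\le T$ we have $(1-\alpha)^{-i}\le1+2i\alpha$. By Eq.\eqref{eq:compute}, for all $k\le n<T$,
\[
J_{n,k}\ge J_{n,0}\ge\log\frac{1-\alpha}{\alpha T}-1-2\alpha T>7>\frac1{2\kappa}.
\]
Thus $r_t(\alpha)=0$ for $t\le T$, and the total loss is at most $R\alpha T\le2R\sigma^2T=O(\M_T(\alpha))$. The case $\alpha>\frac12$ is symmetric, since $J_{n,n-k}(1-\alpha)=-J_{n,k}(\alpha)$.

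\paragraph{Step 4} Finally, suppose the scores lie in an interval of length $R_0$, and take $u=q_\alpha(r^*_{1:T})$. For $z$ below this interval, $N_n(z)=0$ and $z<u$. For $z$ above it, $N_n(z)=n$ and $z>u$. In both cases $|N_n(z)-n\alpha|\ge n\sigma^2$, and $n\sigma^2\ge d_n$ once $n\sigma^2\ge11$. From then on, the weight equals $\one[z<u]$ by Theorem~\ref{thm:structure}.

So for such $z$, only an initial segment of rounds with $\sigma^2t\le11.25$ contributes in Lemma~\ref{lem:bits}. By Eq.\eqref{eq:bitregret}, its contribution is at most $\frac\gamma2\sqrt{11.25}+\frac12<3$. For $z$ inside the interval, apply Eq.\eqref{eq:bitregret} at time $T$.
\end{proof}

Both lower bounds use the following observation. Restrict the scores to $r^*_t=R(1-x_t)$ with $x_t\in\{0,1\}$, and put $S_t=\sum_{i\le t}(x_i-\alpha)$. Projecting predictions onto $[0,R]$ does not increase the loss, and for predictions in $[0,R]$,
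\begin{equation}\label{eq:binary}
\reg_T(\alpha,u)=\sum_{t=1}^Tr_t(\alpha)(x_t-\alpha)-uS_T.
\end{equation}
This is affine in the predictions, so a randomized algorithm may be replaced by its mean. If the bits are iid Bernoulli$(\alpha)$, both $S_T$ and the sum in Eq.\eqref{eq:binary} are martingales with mean zero.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose the claim fails for some algorithm, and feed it iid Bernoulli$(\alpha)$ bits. For any bounded stopping time $\tau\ge1$, Eq.\eqref{eq:binary} gives $\E\,\reg_\tau(\alpha)=R\,\E(-S_\tau)_+=\frac R2\E|S_\tau|$. Hence
\begin{equation}\label{eq:stop}
\E|S_\tau|\le\gamma'\sigma\,\E\sqrt\tau+2C.
\end{equation}
Choose $\gamma'<a<a'<\gamma$, set $\varepsilon=-g(a')>0$, and define
\[
U(t,y)=-\sqrt t\,\Big[g\Big(\frac y{\sigma\sqrt t}\Big)+\varepsilon\Big].
\]
Then $0\le U\le\sqrt t$ when $|y|\le a'\sigma\sqrt t$. The identity $g''(s)=sg'(s)-g(s)$ gives $\partial_tU+\frac{\sigma^2}2\partial_y^2U=-\varepsilon/(2\sqrt t)$. In the same region, $\partial_y^3U$, $\partial_t\partial_yU$ and $\partial_t^2U$ are uniformly $O(1/t)$, with constants depending on $\alpha$.

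By Taylor's formula, there is $t_1$ such that for $t\ge t_1$ and $|y|\le a\sigma\sqrt t$, we have $|y|+1\le a'\sigma\sqrt t$ and
\[
\E\,U(t+1,y+x_{t+1}-\alpha)-U(t,y)\le-\frac\varepsilon{4\sqrt t}\le-\frac\varepsilon2\big(\sqrt{t+1}-\sqrt t\big).
\]
For $t_0\ge t_1$, let $\tau=\inf\{t\ge t_0:|S_t|\ge a\sigma\sqrt t\}$. On the event $\tau>t_0$, the process $U(t,S_t)$ is nonnegative for $t_0\le t\le\tau$. Summing the drift inequality therefore gives
\[
\frac\varepsilon2\,\E\big[\sqrt{\tau\wedge m}-\sqrt{t_0}\big]\le\sqrt{t_0}\qquad\text{for all }m\ge t_0.
\]
So $\E\sqrt\tau<\infty$. Apply Eq.\eqref{eq:stop} to $\tau\wedge m$ and let $m\to\infty$. By Fatou's lemma,
\[
a\sigma\,\E\sqrt\tau\le\E|S_\tau|\le\gamma'\sigma\,\E\sqrt\tau+2C.
\]
Thus $(a-\gamma')\sigma\sqrt{t_0}\le2C$, which is false for large $t_0$.
\end{proof}

\subsection{IID Setting}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
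Let $r=r_t(\alpha)$ and $z\in[0,R]$, and apply Theorem~\ref{thm:structure}. If $N_n(z)\ge n\alpha+d_n$, the integrand defining $r$ vanishes on $[z,R]$, so $r\le z$. If $N_n(z)\le n\alpha-d_n$, then $z<R$ and the integrand equals $1$ on $[0,z']$ for some $z'>z$, so $r>z$.

On the event of Lemma~\ref{lem:dkw}, it follows that for all $\alpha$,
\[
F(z)\le\alpha+\Delta_\alpha\quad\text{for }z<r,\qquad F(z)\ge\alpha-\Delta_\alpha\quad\text{for }z\ge r.
\]
For continuous $F$, this is the coverage bound. For any $F$, the excess risk over $u$ equals $\int_u^r(F(z)-\alpha)dz$, which is at most $R\Delta_\alpha$ whether $u\le r$ or $u>r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:efficient}]
Let $m=\lceil n\alpha\rceil$, so that $q_\alpha(r^*_{1:n})=r^*_{(m)}$. Let $\pi_j=w_{n,j-1}-w_{n,j}$. By Theorem~\ref{thm:structure}, $\pi$ is a probability vector, and for large $n$ it is supported on $|j-m|\le2\sqrt n$.

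\paragraph{Step 1} We find the limit of the weights. Suppose $a_n=(k-n\alpha)/(\sigma\sqrt n)\to a$, and put $\ell_n(s)=L_{n,k}(\alpha+\sigma s/\sqrt n)$, extended by zero. By Taylor's formula, $\ell_n(s)\to e^{as-s^2/2}$ locally uniformly, together with the first derivative. Also $(\log L_{n,k})''\le-n$, which gives $\ell_n(s)\le e^{a_ns-\sigma^2s^2/2}$. Dominated convergence and Eq.\eqref{eq:gauss} yield
\[
J_{n,k}=\int_0^\infty\frac{\ell_n(s)-\ell_n(-s)}s\,ds\longrightarrow\sqrt{2\pi}\,I(a).
\]
Now use summation by parts, followed by bounded convergence on the window of Theorem~\ref{thm:structure}:
\[
\frac{\sum_j\pi_j(j-m)}{\sigma\sqrt n}=\frac{\sum_{k=0}^n(w_{n,k}-\one[k<n\alpha])}{\sigma\sqrt n}\longrightarrow\int_{\mathbb R}\Big[\clip\Big(\frac12-\frac{I(a)}{2I(\gamma)}\Big)-\one[a<0]\Big]da.
\]
The integrand is odd almost everywhere, so the limit is zero.

\paragraph{Step 2} We linearize the order statistics. They have the joint law of $F^{-1}(\Gamma_j/\Gamma_{n+1})$, where $\Gamma_j$ are the partial sums of iid standard exponential variables. Kolmogorov's maximal inequality gives $\Gamma_j-\Gamma_m=j-m+O_P(n^{1/4})$ uniformly over $|j-m|\le2\sqrt n$. Also $\Gamma_{n+1}/n\to1$ in probability, and $\Gamma_m/\Gamma_{n+1}=\alpha+O_P(n^{-1/2})$. Let $f=F'(q_\alpha(F))$. Since $F^{-1}$ has derivative $1/f$ at $\alpha$,
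\[
r^*_{(j)}=r^*_{(m)}+\frac{j-m}{nf}+o_P(n^{-1/2})
\]
uniformly over these $j$. Averaging with $\pi$ and using Step 1 gives $r_{n+1}(\alpha)=r^*_{(m)}+o_P(n^{-1/2})$. Differentiability of $F$ then gives $F(r_{n+1}(\alpha))=F(r^*_{(m)})+o_P(n^{-1/2})$. The normal limit is the central limit theorem for the uniform order statistic $F(r^*_{(m)})$.
\end{proof}

\subsection{Known Horizon}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We treat monotonicity and regret separately.

\paragraph{Step 1} Fix $t$ and $z$. Put $m=T-t$ and $\nu=hF_0(z)+N_{t-1}(z)\in[0,h+t-1]$. Then $p_t(z)=\E\clip(y-Y)$, where $y=\alpha(T+h)-\nu$ and $Y\sim\Bin(m,\alpha)$. This is continuous in $\alpha$, equals $0$ if $y\le0$, and equals $1$ if $y\ge m+1$. Apart from finitely many values of $\alpha$, the remaining case is $y=j+\beta$ with $j\in\{0,\ldots,m\}$ and $\beta\in(0,1)$. There,
\[
p_t(z)=(1-\beta)\,\P(Y\le j-1)+\beta\,\P(Y\le j).
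\]
The two probabilities have derivatives $-\frac j\alpha b_{m,j}(\alpha)$ and $-\frac{m-j}{1-\alpha}b_{m,j}(\alpha)$ in $\alpha$, and $d\beta/d\alpha=T+h$. So
\[
\frac{\partial p_t(z)}{\partial\alpha}=b_{m,j}(\alpha)\Big[T+h-(1-\beta)\frac j\alpha-\beta\,\frac{m-j}{1-\alpha}\Big].
\]
Since $\nu\ge0$, we have $j\le y\le\alpha(T+h)$. Since $\nu\le h+t-1$, we have $m-j\le m+1-y\le(1-\alpha)(T+h)$. The bracket is therefore nonnegative, and the algorithm is monotone.

\paragraph{Step 2} Fix $\alpha$ and $z$. Let $c(z)=h(F_0(z)-\alpha)$, and define Cover's potential
\[
\Psi_t(k)=\E\big(\alpha T-c(z)-k-\Bin(T-t,\alpha)\big)_+.
\]
It satisfies $\Psi_{t-1}(k)=\alpha\Psi_t(k+1)+(1-\alpha)\Psi_t(k)$. Because $y_+-(y-1)_+=\clip(y)$, we also have $p_t(z)=\Psi_t(k)-\Psi_t(k+1)$ at $k=N_{t-1}(z)$. Hence
\[
p_t(z)(x_t(z)-\alpha)=\Psi_{t-1}(N_{t-1}(z))-\Psi_t(N_t(z)).
\]
With $S=N_T(z)-\alpha T$, the integrand in Lemma~\ref{lem:bits} equals
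\[
\E(-X-c(z))_+-(-S-c(z))_+-\one[z<u]\,S\;\le\;\E(-X-c(z))_++\one[z<u]\,c(z).
\]
Now $\int_0^uc=h\psi_\alpha(u)-h\psi_\alpha(0)$. As $c$ is nondecreasing,
\[
\int_0^R(-X-c(z))_+dz=\max_{r\in[0,R]}\int_0^r(-X-c(z))\,dz=h\psi_\alpha(0)-\min_{r\in[0,R]}\big[h\psi_\alpha(r)+rX\big].
\]
Integrating over $z$ proves Eq.\eqref{eq:profile}.

\paragraph{Step 3} For $h=0$, the bound is $R\,\E(-X)_+=\frac R2\E|X|$. If the density is at least $\mu$, then $\psi_\alpha$ is $\mu$-strongly convex on $[0,R]$ with minimizer $r_0=q_\alpha(P_0)$. Thus
\[
h\psi_\alpha(r)+rX\ge h\psi_\alpha(r_0)+r_0X-\frac{X^2}{2h\mu}.
\]
Use $\E X=0$, $\E X^2=\sigma^2T$ and $h=\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Theorem~\ref{thm:fixed} shows that (iii) implies (i). If (i) holds, then by Eq.\eqref{eq:binary}, the mean predictions satisfy
\[
\sum_{t=1}^Tr_t(\alpha)(x_t-\alpha)+\sup_u\big[-uS_T-B(u)\big]\le0
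\]
on every bit sequence. Taking expectations over iid Bernoulli$(\alpha)$ bits gives (ii).

Assume (ii). For $0\le k\le T$, let $s_k=k-\alpha T$ and $\varphi_k=\sup_u[-us_k-B(u)]$. These numbers are finite, and $\sum_kb_{T,k}(\alpha)\varphi_k\le0$. Define
\[
\tilde B(u)=\max_{0\le k\le T}[-us_k-\varphi_k].
\]
Then $\tilde B\le B$ on $[0,R]$. The function $\tilde B$ is convex, and its right derivative $\tilde B'$ is right-continuous and bounded by $T$ in absolute value. Set
\[
h=\frac T{\min\{\alpha,1-\alpha\}},\qquad F_0(z)=\alpha+\frac{\tilde B'(z)}h\quad\text{for }0\le z<R,\qquad F_0(R)=1.
\]
This defines a distribution on $[0,R]$ for which $h\psi_\alpha-\tilde B$ is constant. So the right side of Eq.\eqref{eq:profile} equals
\[
\tilde B(u)+\E\max_{r\in[0,R]}\big[-rX-\tilde B(r)\big]\le\tilde B(u)+\sum_kb_{T,k}(\alpha)\varphi_k\le B(u).
\]
This proves (iii).

Finally, Eq.\eqref{eq:binary} shows that every algorithm has expected regret at least $R\,\E(-X)_+=\frac R2\E|X|$ on iid Bernoulli$(\alpha)$ bits. Theorem~\ref{thm:fixed} attains this value, which gives the first equality in Eq.\eqref{eq:value}. For the second, note that $\frac12\E|X|=\E X_+$, and sum the identity
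\[
(j-\alpha T)\,b_{T,j}(\alpha)=\sigma^2T\big(b_{T-1,j-1}(\alpha)-b_{T-1,j}(\alpha)\big)
\]
over $\lfloor\alpha T\rfloor<j\le T$, with $b_{T-1,T}=0$.
\end{proof}

\subsection{Auxiliary Lemmas}

We used two standard facts. The first follows from Robbins' form of Stirling's formula \cite{robbins}.

\begin{lemma}\label{lem:stirling}
For integers $0<k<n$, we have $b_{n,k}(k/n)\le\big(2\pi k(n-k)/n\big)^{-1/2}$.
\end{lemma}

\begin{lemma}[Dvoretzky--Kiefer--Wolfowitz inequality, with the constant of \cite{massart}]\label{lem:dkw}
If $r^*_{1:n}$ are iid with distribution function $F$, then with probability at least $1-\delta$,
\[
\sup_z\Big|\frac{N_n(z)}n-F(z)\Big|\le\sqrt{\frac{\log(2/\delta)}{2n}}.
\]
\end{lemma}

\end{document}
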